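\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Reals}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\title{Give Up One Axis and Keep the Rest:\\
A Short Proof of the Limits of a Single Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A protected attribute can be obscured by projecting an embedding space along one
well-chosen vector. Haghighatkhah et al.\ proved that this approach has a limit:
for some inputs in $\Reals^d$ whose smaller class has $m$ points, every such
projection admits a linear classifier with at most $\lceil m/d\rceil$ errors.
This makes their Tukey Median Projection nearly optimal in the worst case.
Their proof uses a lemma on regular simplices, a case distinction on the
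projection vector, and estimates of the distortion caused by the projection.
We prove the same theorem in a few lines without any of these steps. We place one
class on the coordinate axes and give a single formula for a classifier which is
unaffected by the projection and errs on at most one axis.
\end{abstract}

\section{Introduction}\label{sec:intro}

Word embeddings often encode attributes, such as gender, on which a downstream
system should not rely. A common remedy is to project the embeddings until a
linear classifier has trouble recovering the attribute. Every projection discards
a dimension, and possibly useful information with it. It is therefore natural to
ask how many classification errors one projection can force.

\citet{nail} gave a nearly complete answer. Consider two classes in $\Reals^d$,
the smaller of which has $m$ points. Their \textbf{Tukey Median Projection [TMP]}
always forces at least $\lceil m/(d+1)\rceil$ errors. Their main theorem shows
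that on some inputs no projection forces more than $\lceil m/d\rceil$.

The second statement is the harder one, because one input has to withstand all
projection vectors. The original proof follows the points through the projection
and bounds how far they move. In this paper we give a proof in which their
movement plays no role, since the normal of our classifier is orthogonal to the
projection vector. Specifically,
\begin{enumerate}
    \item one explicit input with integer coordinates covers all dimensions and
    class sizes, with no small or large parameters to choose;
    \item one formula gives the classifier for all projection vectors, and three
    dot products verify it.
\end{enumerate}
The theorem and its complete proof appear as Theorem~\ref{thm:main} in
Section~\ref{ssec:any}. The proof relies on no other result.

\section{Related Work}\label{sec:related}

\citet{inlp} remove an attribute by repeatedly projecting along the normal of a
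trained classifier. \citet{obstruct} study from a geometric point of view when a
projection destroys linear separability. \citet{leace} give a transformation after
which no linear predictor beats a constant one under a convex loss. We count
misclassifications, which is not a convex loss.

The closest work is that of \citet[Appendix~A]{nail}, to whom the main theorem and
its corollary are due. They put one class near the vertices of a regular simplex
in a hyperplane, and the other class in a small ball far above it. If the
projection vector is tilted away from the vertical, the classes remain separable.
Otherwise the simplex is only slightly distorted, and a lemma on affine coordinates
supplies a hyperplane that gives up one vertex, the one with the largest
coefficient. The height and the radius of the ball are then chosen to suit both
cases. We keep their plan of forming $d$ groups and giving up one, selected by a
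largest coefficient. Our contribution is the placement of the groups along rays,
together with the choice of the classifier.

Clusters at the vertices of a simplex are also the classical example showing that
the centerpoint theorem of \citet{rado} is tight \citep[see, e.g.,][]{centerlines}.
The center transversal theorem of \citet{zv} and \citet{dolnikov} extends Rado's
theorem to several point sets, and the main theorem can be read as a tightness
example for two sets (see Appendix~\ref{app:exact}).
\citet[Remark~3.2]{complex} prove tightness for a complex version of the center
transversal theorem. They too use a small simplex and distant balls, with one lemma
to control the projection and another to separate the clusters.

\section{Projection Bounds}\label{sec:bounds}

This section first recalls what TMP guarantees and then proves that no projection
can guarantee much more. The two parts are independent. We begin with the setting.

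The input consists of two finite classes $P^-$ and $P^+$ in $\Reals^d$, where
$d \geq 2$. Projection along a unit vector $w$ sends a point $p$ to
$p_w = p - (p \cdot w)w$. Points keep their labels and are counted separately even
if their images coincide. A \emph{linear classifier} is an affine function $f$; it
predicts $+1$ where $f > 0$ and $-1$ elsewhere. We say that $w$ \emph{forces} $t$
errors if every linear classifier misclassifies at least $t$ points after
projection along $w$.

\subsection{Tukey Median Projection}\label{ssec:tmp}

The \emph{Tukey depth} of a point $q$ with respect to a class is the least number
of points of that class in a closed halfspace containing $q$. A point of greatest
depth is a \emph{Tukey median}. TMP projects along a line through a Tukey median of
each class. Its guarantee is Theorem~1 of \citet{nail}. We include their argument
for completeness, phrased for an arbitrary line.

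\begin{theorem}\label{thm:line}
Let $\ell$ be a line with unit direction $w$. If every closed halfspace containing
$\ell$ contains at least $t$ points of each class, then $w$ forces $t$ errors.
\end{theorem}
\begin{proof}
Let $f$ be a linear classifier. Subtracting a small positive constant makes $f$
nonzero on all projected input points without changing their predicted labels.
The affine function $g(x) = f(x_w)$ is constant on $\ell$, so $\ell$ lies in
$\{g \geq 0\}$ or in $\{g \leq 0\}$. That set is a closed halfspace or all of
$\Reals^d$, and hence contains at least $t$ points of each class. All input points
in it receive the same label, so at least $t$ are misclassified.
\end{proof}

\paragraph{Analysis.}
The centerpoint theorem states that for any $k$ points in $\Reals^d$ some point of
$\Reals^d$ has Tukey depth at least $k/(d+1)$
\citep[see][Section~1.4]{matousek}. By Theorem~\ref{thm:line}, TMP hence forces
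$\lceil m/(d+1)\rceil$ errors when the smaller class has $m$ points.

\subsection{Arbitrary Projections}\label{ssec:any}

We turn to the main theorem. Suppose that one class lies on the positive coordinate
axes and the other on the negative diagonal. The sum of the coordinates tells them
apart. By changing the weight of just one coordinate in this sum, we can make it
insensitive to a given projection, and the points on the other axes keep their
values.

The statement below is Theorem~2 of \citet{nail}. They denote the dimension by
$d+1$ and assume $n \geq m$, which is not needed here.

\begin{theorem}\label{thm:main}
Let $d \geq 2$ and $m, n \geq 1$. There are sets $P, Q \subset \Reals^d$ with
$|P| = m$ and $|Q| = n$ that have the following property. After projection along any
unit vector $w$, some hyperplane strictly separates at least
$\lfloor m(d-1)/d \rfloor$ points of $P$ from all points of $Q$.
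\end{theorem}
\begin{proof}
Let $e_1, \ldots, e_d$ be the standard basis and let $u = (1, \ldots, 1)$. Take
$Q = \{-u, -2u, \ldots, -nu\}$, and let $P$ consist of the first $m$ terms of the
sequence
\[
e_1, \ldots, e_d,\; 2e_1, \ldots, 2e_d,\; 3e_1, \ldots
\]
Each coordinate axis contains at most $\lceil m/d \rceil$ points of $P$.

Given $w$, choose $j$ such that $|w_j|$ is largest, and set
\[
r = u - \lambda e_j, \qquad \text{where} \qquad
\lambda = \frac{w_1}{w_j} + \cdots + \frac{w_d}{w_j} \leq d.
\]
Then
\[
r \cdot w = 0, \qquad
r \cdot e_i = 1 \ \text{ for all } i \neq j, \qquad
r \cdot u = d - \lambda \geq 0.
\]
The first relation gives $r \cdot x_w = r \cdot x$ for every point $x$. The second
then gives $r \cdot p_w \geq 1$ for every $p \in P$ off the $j$th axis, and the
third gives $r \cdot q_w \leq 0$ for every $q \in Q$. So the hyperplane
$r \cdot x = \frac12$ strictly separates at least
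$m - \lceil m/d \rceil = \lfloor m(d-1)/d \rfloor$ projected points of $P$ from all
projected points of $Q$.
\end{proof}

\begin{cor}\label{cor:upper}
Let $d \geq 2$ and $n \geq m \geq 1$. There are classes in $\Reals^d$ with
$|P^-| = m$ and $|P^+| = n$ for which no unit vector forces more than
$\lceil m/d \rceil$ errors.
\end{cor}
\begin{proof}
Take $P^- = P$ and $P^+ = Q$ from the previous proof. After projection along $w$,
the classifier $f(x) = \frac12 - r \cdot x$ can err only on points of $P$ that came
from the $j$th axis.
\end{proof}

\paragraph{Analysis.}
As an example, let $d = 3$ and let $w$ be parallel to $(1,2,3)$. Then $j = 3$ and
$\lambda = 2$, so the classifier compares $x_1 + x_2 - x_3$ with $\frac12$. It is
correct on the negative diagonal and on the first two axes, both before and after
projection.

Any $j$ with $w_j \neq 0$ would give the first two relations. Choosing the largest
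$|w_j|$, the usual pivoting rule of Gaussian elimination, gives the third. It also
keeps $r$ bounded, so that the same classifiers work for points in general position
(Appendix~\ref{app:general}).

\section{Conclusion}\label{sec:conclusion}

We gave a short proof that, in the worst case, one projection forces at most
$\lceil m/d \rceil$ errors. Together with the $\lceil m/(d+1) \rceil$ errors that
TMP always forces, this recovers the result of \citet{nail} that TMP is
asymptotically worst-case optimal. Their simplex lemma, case distinction,
distortion estimates and final clustering step are all replaced by one explicit
vector orthogonal to the projection direction.

\section{Limitations}

\paragraph{Worst case only.} Our input is artificial. On real embeddings a single
projection can be far more effective, as the experiments of \citet{nail} show.

\paragraph{One projection, two classes.} Like the original theorem, our proof
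concerns a binary attribute, one projection and linear classifiers.

\section{Ethics}

On some data, every single projection leaves a protected attribute largely
recoverable. Applying a projection is therefore not in itself evidence that the
attribute has been removed. The two classes are a mathematical model; attributes
such as gender are not binary.

\appendix

\section{The Exact Worst Case}\label{app:exact}

No other construction can improve the bound of Corollary~\ref{cor:upper}. This
follows from the center transversal theorem \citep{zv,dolnikov}, whose version for
finite sets can be found in \citet[Theorem~4.2]{transversals}. For two sets it
reads as follows: if $d \geq 2$ and $A, B \subset \Reals^d$ are finite, then there
is a line such that every closed halfspace containing it contains at least $|A|/d$
points of $A$ and at least $|B|/d$ points of $B$.

\begin{cor}\label{cor:exact}
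Let $d \geq 2$ and $n \geq m \geq 1$. For any classes in $\Reals^d$ with
$|P^-| = m$ and $|P^+| = n$, some unit vector forces $\lceil m/d \rceil$ errors.
\end{cor}
\begin{proof}
Take the line given by the center transversal theorem for $P^-$ and $P^+$, and apply
Theorem~\ref{thm:line} with $t = \lceil m/d \rceil$.
\end{proof}

\section{General Position}\label{app:general}

The input of Theorem~\ref{thm:main} has many collinear points, but the argument does
not depend on this.

\begin{cor}\label{cor:general}
The sets in the proof of Theorem~\ref{thm:main} keep the stated property if each
point is moved by a Euclidean distance of at most $1/(2d)$. In particular,
$P \cup Q$ can be taken in general position.
\end{cor}
\begin{proof}
We have $r_i = 1$ for $i \neq j$ and $r_j = -\sum_{i \neq j} w_i/w_j$. Hence
$\|r\|^2 \leq (d-1) + (d-1)^2 < d^2$ for every $w$. Moving a point $x$ by at most
$1/(2d)$ thus changes $r \cdot x_w = r \cdot x$ by less than $\frac12$. Values that
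were at least $1$ stay above $\frac12$, and values that were at most $0$ stay
below it.
\end{proof}

\end{document}
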